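# The computational order of convergence is asymptotically almost periodic for analytic systems and almost every starting point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competing algorithms for nonlinear systems are routinely compared through the computational order of convergence (COC) and its approximate version (ACOC). The usual justification assumes that the errors obey a power law, and for systems this can fail on open sets of starting points. We determine what these quantities do without that assumption. Let the iteration map be analytic on a domain in $\mathbb R^d$ or $\mathbb C^d$, with zero derivative at the solution, and suppose that it does not terminate in a fixed number of steps. We prove that there is a number $\lambda$ such that, for almost every starting point in a connected region of convergence, the errors satisfy $\ln(1/e_n)=\lambda^n(h_n+o(1))$, where $\{h_n\}$ is almost periodic and bounded away from zero. Hence the COC and the ACOC are asymptotically almost periodic with geometric mean $\lambda$: they either tend to $\lambda$ or oscillate around it forever. A finite test decides whether they tend to the order given by the Taylor expansion. We also give a polynomial system on which the COC of a known sixth order algorithm has no limit for an open set of starting points, while that of its competitor tends to twelve almost everywhere.

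*Mathematics Subject Classification.* 65H10, 32H50, 32U05.

*Key words and phrases.* Computational order of convergence, almost periodic sequence, superattracting fixed point, valuation.

## 1. INTRODUCTION

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, let $\Omega\subset\mathbb K^d$ be open, and let $F:\Omega\to\mathbb K^d$ be analytic. We consider algorithms $x_{n+1}=\Phi(x_n)$ for a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

at which $F'$ is invertible. Argyros, Argyros, Argyros and George [1] compare two such algorithms, proposed as sixth order methods in [4] and [9]:

$$\begin{aligned} y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\ z_n&=x_n-\tfrac12T_n^{-1}(3F'(y_n)+F'(x_n))F'(x_n)^{-1}F(x_n),\\ x_{n+1}&=z_n-2T_n^{-1}F(z_n),\end{aligned}\tag{1.2}$$

$$\begin{aligned} y_n&=x_n-F'(x_n)^{-1}F(x_n),\\ z_n&=y_n+\tfrac13F'(x_n)^{-1}F(x_n)-\tfrac23T_n^{-1}F(x_n),\\ x_{n+1}&=z_n-\tfrac13F'(x_n)^{-1}F(z_n)-\tfrac43T_n^{-1}F(z_n).\end{aligned}\tag{1.3}$$

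Here $T_n=3F'(y_n)-F'(x_n)$, and we have corrected a misprint in the second substep of (1.3). In [1], as in much of the literature, the order is to be read from the iterates. With $e_n=\|x_n-x^*\|$ and $\hat e_n=\|x_{n+1}-x_n\|$, one computes the COC [22] or the ACOC [5]:

$$\xi_n=\frac{\ln(e_{n+1}/e_n)}{\ln(e_n/e_{n-1})},\qquad \hat\xi_n=\frac{\ln(\hat e_{n+1}/\hat e_n)}{\ln(\hat e_n/\hat e_{n-1})}.$$

These tend to the Q-order when the sequence has an exact Q-order greater than one [3, 12]. For a system it need not have one, because the iterates may approach directions in which the leading error term vanishes. For example, apply Newton's method to

$$u_1+u_2^2=0,\qquad u_2+u_1^3=0. \tag{1.4}$$

For an open set of starting points, $\xi_{2n}\to3/2$ and $\xi_{2n+1}\to4$ (Example 4.1). So it is natural to ask what the COC measures on a given system, and how irregular it can be.

We answer this for analytic iteration maps in every finite dimension, assuming that $\Phi'(x^*)=0$ and that no iterate of $\Phi$ is constant. For almost every starting point in a connected region of convergence, we prove that

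$$\ln(1/e_n)=\lambda^n\,(h_n+o(1)). \tag{1.5}$$

The number $\lambda$ depends only on the Taylor series of $\Phi$. The sequence $\{h_n\}$ is bounded away from zero and *almost periodic* in the sense of Bohr: its translates form a relatively compact subset of $\ell^\infty(\mathbb Z)$. The behavior of $\xi_n$ and $\hat\xi_n$ follows from (1.5).

The closest earlier work belongs to holomorphic dynamics.

- Hubbard and Papadopol [14] treated maps governed by their leading homogeneous part, and Sibony [19] treated homogeneous maps.
- For $d=2$ and $\det\Phi'\not\equiv0$, Favre and Jonsson [10] proved that $\ln(1/e_n)$ lies between two constant multiples of $\lambda^n$ outside a pluripolar set. They also obtained a limit when the logarithm of the norm is replaced by a function adapted to $\Phi$.
- In the same setting, Gignac and Ruggiero [11] proved that the vanishing orders of the iterates eventually satisfy a linear recurrence.
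- Finer results are known for planar skew products [7, 21].

Bounds up to constant factors cannot describe $\xi_n$, which depends on exactly those factors. We are not aware of (1.5) for general maps even when $d=2$. The use of invariant valuations below comes from [10], and the use of weighted $L^2$ spaces comes from Demailly [6].

Section 2 contains auxiliary results and Section 3 the main theorems. Examples follow in Section 4 and conclusions in Section 5.

## 2. AUXILIARY RESULTS

We write $\Phi^n$ for the $n$-th iterate and use the following conditions (A).

(a1) $D\subset\mathbb K^d$ is open and connected, $x^*\in D$, and $\Phi:D\to D$ is analytic with $\Phi(x^*)=x^*$ and $\Phi'(x^*)=0$.

(a2) $\Phi^n(x)\to x^*$ for every $x\in D$.

(a3) No iterate $\Phi^n$ is constant.

We take $x^*=0$, use the Euclidean norm, and complexify $\Phi$ near $0$. We may assume $d\ge2$, by adding a coordinate that $\Phi$ sends to $0$. Let $\mathcal O$ be the ring of holomorphic germs at $0$, $\mathfrak m$ its maximal ideal, and $\operatorname{ord}$ the order of vanishing at $0$. Put $c_n=\operatorname{ord}\Phi^n$. Since $c_{n+m}\ge c_nc_m$, we can define

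$$\lambda=\lim c_n^{1/n}=\sup c_n^{1/n}\ge2. \tag{2.1}$$

A *valuation* is a map $\mu:\mathcal O\to[0,\infty]$ with $\mu(1)=0$, $\mu(0)=\infty$, $\mu(gg')=\mu(g)+\mu(g')$, $\mu(g+g')\ge\min\{\mu(g),\mu(g')\}$ and $0<\mu(\mathfrak m)<\infty$. The value of an ideal or a vector is the least value of its members. We write
$$\operatorname{gr}_\mu=\bigoplus_s\{\mu\ge s\}/\{\mu>s\},$$
and $\operatorname{in}_\mu g$ for the class of $g$ in degree $\mu(g)$. This ring is a domain generated by classes of polynomials, so its transcendence degree over $\mathbb C$ is at most $d$.

We use the following known facts. The abbreviation psh means plurisubharmonic.

**(F1)** [2, §1], [20]. A *model* is a projective modification $\pi:Y\to\mathbb C^d$ that is an isomorphism off $0$, with $Y$ smooth and $\pi^{-1}(0)=\bigcup E_i$ a simple normal crossing divisor with irreducible strata $S=\bigcap_{i\in I}E_i$. Positive weights for local equations $z_i$ of the $E_i$, $i\in I$, define a *monomial* valuation: the least weight of a term of $g\circ\pi$. Those with $\nu(\mathfrak m)=1$ form a contractible finite simplicial complex $\Gamma_Y$.

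Every valuation $\mu$ has a center on $Y$. The weights $\mu(z_i)$ there define a monomial valuation $r_Y\mu\le\mu$, which depends continuously on $\mu$. Given finitely many $\mathfrak m$-primary ideals, $Y$ can be chosen so that $r_Y\mu$ and $\mu$ agree on them for every $\mu$.

**(F2)** [15, 18]. Any two divisorial valuations centered at the maximal ideal of an analytic local domain are bounded by constant multiples of each other. In particular, $\nu\le C\operatorname{ord}$ for every monomial $\nu$.

**(F3)** [8]. For monomial $\nu$ there is $s_0$ such that $\{\nu\ge js\}\subset\{\nu\ge s-s_0\}^j$ for every value $s$ of $\nu$ and every $j\in\mathbb N$.

**(F4)** [13]. Consider a family of psh functions on a connected complex manifold that is locally uniformly bounded above. If their maxima over a fixed compact set are bounded below, the family is bounded in $L^1_{\rm loc}$.

**(F5)** [17]. If $\varphi$ is psh on a ball $B$ and $\varphi(z)>-\infty$, there is a holomorphic $G$ with $G(z)=e^{\varphi(z)}$ and $\int_B|G|^2e^{-2\varphi}\le C_0^2$. The constant $C_0$ depends only on $B$.

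**(F6)** [16]. An extension field of $\mathbb C$ with a real valuation that is trivial on $\mathbb C$ embeds, as a valued field over $\mathbb C$, in a Hahn series field $\Bbbk((T^{\mathbb R}))$ with $\Bbbk\supset\mathbb C$.

**Lemma 2.1.** *The number $\lambda$ is finite. There is a monomial valuation $\nu$ such that $\nu(g\circ\Phi)\ge\lambda\nu(g)$ for all $g\in\mathcal O$, and $\nu(\Phi^n)=\lambda^n$ for all $n\ge0$.*

*Proof.* Let $B$ be a small ball about $0$. Choose $j$ such that $\Phi^j$ and $\Phi^{j+1}$ have the same generic rank. By the rank theorem, some ball $B'\subset B$ satisfies $\Phi^j(B')\subset\Phi^{j+1}(\frac12B)$. Put $M_n=-\ln\sup_{B/2}\|\Phi^n\|$. Applying (F4) to $M_n^{-1}\ln\|\Phi^n\|$, we get
$$M_{n+1}\le-\ln\sup_{B'}\|\Phi^n\|\le CM_n\qquad(n\ge j).$$
The Schwarz lemma gives $c_n\ln2\le M_n$, so $\lambda<\infty$.

Fix an integer $N>\lambda^d$. Choose $Y$ as in (F1) for the ideals $(\Phi^j)+\mathfrak m^N$, $0\le j<d$. Write $\Phi_*\nu(g)=\nu(g\circ\Phi)$. By the Lefschetz theorem, the continuous map $\nu\mapsto r_Y(\Phi_*\nu)/\nu(\Phi)$ has a fixed point $\nu\in\Gamma_Y$. With $\rho=\nu(\Phi)$ we have $\Phi_*\nu\ge\rho\nu$. Hence $\rho^n\le\nu(\Phi^n)\le Cc_n$, and $\rho\le\lambda$. Equality $\Phi_*\nu=\rho\nu$ holds on the chosen ideals, so induction gives $\nu(\Phi^j)=\rho^j$ for $j\le d$.

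Composition with $\Phi$ induces an endomorphism $\theta$ of $\operatorname{gr}_\nu$ that multiplies degrees by $\rho$. We have just shown that $\theta^d(\operatorname{in}_\nu g)\ne0$ for some coordinate $g$ with $\nu(g)=1$.

The prime ideals $\ker\theta^j$ increase strictly until they stabilize, and each strict increase lowers the transcendence degree of the quotient. Thus $\ker\theta^n=\ker\theta^d$ for $n\ge d$. It follows that $c_n\le\nu(g\circ\Phi^n)=\rho^n$ for all $n$. Therefore $\rho=\lambda$ and $\nu(\Phi^n)=\lambda^n$. □

For a valuation $\mu$, write $\mu_n(g)=\lambda^{-n}\mu(g\circ\Phi^n)$. The sequence $\nu_n$ increases to a valuation $w$ with $w(\mathfrak m)=1$ and $w(g\circ\Phi)=\lambda w(g)$. Since $\operatorname{ord}\le\nu\le C\operatorname{ord}$, we have $c_n\ge\delta\lambda^n$ for some $\delta\in(0,1]$, and

$$\lambda^{-n}\operatorname{ord}(g\circ\Phi^n)\ \text{ is bounded if }w(g)<\infty,\ \text{ and tends to }\infty\text{ if }w(g)=\infty. \tag{2.2}$$

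**Lemma 2.2.** *If $\operatorname{ord}(g\circ\Phi^n)=O(\lambda^n)$, then for every small ball $B$ about $0$ there is $C$ such that $\sup_B|g\circ\Phi^n|\ge\exp(-C\lambda^n)$ for all $n$.*

*Proof.* We may assume $0<w(g)<\infty$.

*Step 1. There is a model for which $v=r_Yw$ satisfies $v_n(g)=w(g)$ for all $n$.*

Choose $g_1,\dots,g_r$ whose initial forms are a transcendence basis of $\operatorname{gr}_w$. Let $G$ be one of $g,g_1\circ\Phi,\dots,g_r\circ\Phi$. A homogeneous relation for $\operatorname{in}_wG$ gives a germ
$$R_G=\sum_{j=0}^bA_j(g_1,\dots,g_r)G^j,\qquad A_b\neq0,\quad b\ge1,$$
in which all monomials have the same $w$-value $\sigma_G$, while $w(R_G)>\sigma_G$.

Suppose that $\mu\le w$ agrees with $w$ on the $g_i$. If $\mu(G)<w(G)$, the term with $j=b$ has strictly the least $\mu$-value, and this value is below $\sigma_G$. So, for such $\mu$,

$$\mu(R_G)>\sigma_G\quad\Longrightarrow\quad\mu(G)=w(G). \tag{2.3}$$

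Choose $n_1$ and $\beta<1$ with $\beta\nu_{n_1}(R_G)>\sigma_G$ for each $G$. Choose a value $s$ of $\nu$ with $s-s_0\ge\beta s>0$. By (F1), we can arrange that $v$ agrees with $w$ on $\mathfrak m$, on the ideal $\{\nu\ge s-s_0\}$, and on $g\circ\Phi^n$ and $g_i\circ\Phi^n$ for $n\le n_1$. For a single germ, one uses the ideal generated by it and a high power of $\mathfrak m$.

Applying (F3) to high powers of any germ gives $v\ge\beta\nu$. Hence $\beta\nu_{n_1}\le v_n\le w$ for $n\ge n_1$. By (2.3) and induction, $v_n$ agrees with $w$ on the $g_i$ and on $g$ for every $n$.

*Step 2. Initial forms as functions.*

Let $S$ be the compact stratum carrying $v$, let $w_i=w(z_i)$ be the weights, and let $\mathcal N$ be the normal bundle of $S$. The terms of least weight of $G\circ\pi$ form a regular function $\operatorname{in}_vG$ on $\mathcal N$. It is homogeneous of degree $v(G)$ under the flow $z_i\mapsto e^{w_i\zeta}z_i$.

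Let $\mathcal N_1$ be a small compact polydisc bundle in $\mathcal N$. In finitely many charts, apply the maximum principle on $\operatorname{Re}\zeta\ge0$ to the bounded function $e^{\zeta v(G)}(G\circ\pi)(e^{-w_i\zeta}z_i,\cdot)$. This gives

$$\sup_{\mathcal N_1}|\operatorname{in}_vG|\le\sup_B|G|. \tag{2.4}$$

Let $U\subset Y$ be an affine open set that meets the center of $w$ and on which the $z_i$ are defined. Since $w(z_i)>0$, there is a graded homomorphism $\mathbb C[S\cap U][z_i]\to\operatorname{gr}_w\mathbb C[U]$. It sends $\operatorname{in}_vG$ to $\operatorname{in}_wG$ whenever $v(G)=w(G)$. Its kernel is a homogeneous prime ideal. The closure $Z\subset\mathcal N$ of the zero set of this ideal is irreducible and invariant under the flow.

Put $f_n=\operatorname{in}_v(g\circ\Phi^n)|_Z$. By Step 1, the $f_n$ are nonzero and satisfy the same polynomial relations as the elements $\operatorname{in}_w(g\circ\Phi^n)$. Composition with $\Phi$ is injective on $\operatorname{gr}_w$. So a relation among the $f_n$ holds if and only if it holds after all indices are raised by one.

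*Step 3. The lower bound.*

The field generated by the $f_n$ lies in $\mathbb C(Z)$, so it is generated by some $f_0,\dots,f_L$. The maps $q=(f_0,\dots,f_L)$ and $q'=(f_1,\dots,f_{L+1})$ are dominant onto the same variety. Hence there is a nonempty open set $U'\subset Z$, in the Euclidean topology, with $q(U')\subset q'(Z\cap\mathcal N_1)$. Each $f_n$ is a rational function of $q$, and $f_{n+1}$ is the same function of $q'$. Writing $s_n=\sup_{Z\cap\mathcal N_1}|f_n|$, we obtain $s_{n+1}\ge\sup_{U'}|f_n|$.

By homogeneity, the functions $\lambda^{-n}\ln(|f_n|/s_n)$ are locally uniformly bounded above on $Z$. Applying (F4) on a resolution of $Z$ gives $\sup_{U'}|f_n|\ge e^{-C\lambda^n}s_n$. Thus $\ln s_n\ge-C'\lambda^n$, and (2.4) completes the proof. □

**Lemma 2.3.** *Let $v_n\le0$ be psh on a connected open set $U\subset\mathbb C^d$, with maxima over a fixed compact set bounded below. Then $\{v_n\}$ is bounded in $L^1_{\rm loc}(U\cap\mathbb K^d)$, and for almost every $x\in U\cap\mathbb K^d$,*
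$$\sup_{B(x,n^{-3})}v_n-v_n(x)\to0.$$

Here and below, balls are complex.

*Proof.* Let $v\le0$ be subharmonic on $|z|<3$ and let $I=[-1,1]$. The Riesz representation and Harnack's inequality give, for $|z|\le1$ and small $\rho$,
$$\int_I|v|\le C|v(z)|,\qquad \int_I\Big(\sup_{|\zeta|\le\rho}v(x+\zeta)-v(x)\Big)dx\le C\rho\ln(1/\rho)\int_I|v|.$$
Apply the first estimate in each variable in turn. Together with (F4), it bounds the integrals of $|v_n|$ over small real cubes and their nearby translates. Apply the second estimate in each variable to the successive partial suprema, which are psh. Since $\sum n^{-3}\ln n<\infty$, the nonnegative differences in the statement have a locally integrable sum. □

The last lemma of this section gives a bound that is uniform over a whole space of germs, with a number of derivatives that depends only on its dimension.

**Lemma 2.4.** *Let $\mu$ be a valuation and $\mathcal E\subset\mathcal O$ a linear space of dimension at most $r$. For every valuation $\mu'$ in a neighborhood of $\mu$, in the topology of pointwise convergence,*
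$$\min_{|\alpha|<r}\mu'(\partial^\alpha G)\le\mu(G)+1\qquad\text{for all }G\in\mathcal E.$$

*Proof.* Let $\mathfrak q=\{\mu=\infty\}$. Choose a basis $\{G_j\}$ of $\mathcal E$ such that $G_1,\dots,G_l$ have linearly independent initial forms and the remaining elements lie in $\mathfrak q$. By (F6), embed the fraction field of $\mathcal O/\mathfrak q$ in $\Bbbk((T^{\mathbb R}))$.

Consider $T\,d/dT$ and the $\mathbb C$-derivations of $\Bbbk$, acting on coefficients. These derivations do not lower values, and their common field of constants is $\mathbb C$. They obey the chain rule on $\mathcal O$, by approximation with polynomials.

The leading monomials of $G_1,\dots,G_l$ are linearly independent over $\mathbb C$. By the Wronskian criterion, some generalized Wronskian of these monomials is nonzero, formed with products $\theta_1,\dots,\theta_l$ of fewer than $l$ derivations each. Hence the matrix $(\theta_iG_j/G_j)_{i,j\le l}$ is invertible over the valuation ring. By the chain rule, the linear system
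$$\sum_{|\alpha|<r}b_{i\alpha}\,\partial^\alpha G_j=\delta_{ij}G_j\qquad(i\le l,\ \text{all }j)$$
has a solution in the valuation ring of the Hahn field. Extensions of valuation rings are faithfully flat, so it also has one in the valuation ring of the original field.

Clearing denominators, we obtain $b\notin\mathfrak q$ and $b_{i\alpha}\in\mathcal O$ such that $\mu(b_{i\alpha})\ge\mu(b)$ and
$$R_{ij}:=\sum_\alpha b_{i\alpha}\partial^\alpha G_j-\delta_{ij}\,bG_j\in\mathfrak q.$$
For $\mu'$ near $\mu$ we have $\mu'(b_{i\alpha})>\mu'(b)-\frac12$, $\mu'(G_i)<\mu(G_i)+\frac12$ and $\mu'(R_{ij})>\mu'(bG_i)$.

Let $G=\sum a_jG_j\notin\mathfrak q$. Choose $i$ with $a_i\ne0$ and $\mu(G_i)=\mu(G)$. Then $\mu'(\sum_\alpha b_{i\alpha}\partial^\alpha G)=\mu'(bG_i)$, and the assertion follows. □

## 3. ASYMPTOTIC BEHAVIOR OF THE COC

We first introduce some functions and constants associated with $\Phi$.

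The ideal $\mathfrak p=\{w=\infty\}$ is prime and invariant. Its zero set $V$ is an irreducible invariant germ of some dimension $l\ge1$, possibly the whole space. The generic rank of $\Phi^n|_V$ is eventually a constant $k$, and $k\ge1$ because $w(\Phi^n)<\infty$.

Choose $n_*\ge1$ such that this rank is $k$ for $n\ge n_*$. Put $R_j=\Phi^j$ for $0\le j<n_*$. **Until the end of the proof of Theorem 3.1, we write $\Phi$ and $\lambda$ for $\Phi^{n_*}$ and $\lambda^{n_*}$.** The sequences $x_n$ and $c_n$ refer to the new map, while $w$ and $V$ are unchanged.

Choose $u=(u_1,\dots,u_{d-l})$ in $\mathfrak p$ with differentials independent at generic points of $V$. Choose generic linear maps $\ell:\mathbb C^d\to\mathbb C^k$ and $s:\mathbb C^d\to\mathbb C^{l-k}$. Define
$$f=\ell\circ\Phi,\qquad \Delta_n=\det\,(f\circ\Phi^n,s,u)',\qquad K=\Delta_0\Delta_1.$$
Both $f$ and $f\circ\Phi$ have generic rank $k$ on $V$, so $K\notin\mathfrak p$. Also $\Delta_0(0)=\Delta_1(0)=0$.

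Fix a ball $B=B(0,r_0)$ so small that these objects are defined near $\bar B$, that $\|\Phi'\|\le\frac12$ there, and that $\Delta_0$, $\Delta_1$ and the $R_j$ are bounded by one. Let $J_n(x)$ be the largest modulus of a $k\times k$ minor of $(f\circ\Phi^n)'(x)$.

Where $\Delta_0\ne0$, the map $\Phi|_V$ is locally a function of $f$. Cramer's rule therefore gives holomorphic matrices $A,A_1,A_2$ with

$$\Delta_0\,d(f\circ\Phi)=A\,df+A_1\,ds+A_2\,du,\qquad \det A=\Delta_0^{k-1}\Delta_1,\qquad A_1\equiv0\bmod\mathfrak p. \tag{3.1}$$

Pull this back by $\Phi^n$ and restrict to $V$. We find $(\Delta_0\circ\Phi^n)\Delta_{n+1}\equiv(\Delta_1\circ\Phi^n)\Delta_n$ modulo $\mathfrak p$. Hence $\operatorname{ord}\Delta_n\le w(\Delta_n)=O(\lambda^n)$. So the least order of a $k\times k$ minor of $(f\circ\Phi^n)'$ is $O(\lambda^n)$.

The map $(x,X)\mapsto(\Phi(x),\Phi'(x)X)$, with $X\in\mathbb C^{d\times k}$, has the same sequence $c_n$ as $\Phi$. Applying Lemma 2.2 to this map and the germ $\det(f'(x)X)$, and also to $\Phi$ and $K$, we obtain on every small ball about $0$

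$$\sup J_n\ge e^{-C\lambda^n},\qquad \sup|K\circ\Phi^n|\ge e^{-C\lambda^n}. \tag{3.2}$$

By (a1) and (a2), $D$ is covered by countably many connected open sets $D'\subset\mathbb C^d$ containing $0$, on each of which some $\Phi^{n_0}$ is holomorphic with values in $\frac12B$. We fix one such $D'$ and consider only large $n$. Put $\varepsilon_n=\exp(-\lambda^n)$. After decreasing $\delta$, the Schwarz lemma gives $\|\Phi^n\|\le\varepsilon_n^\delta$ on $D'$. By (2.2), the Schwarz lemma and the Łojasiewicz inequality, there are numbers $N_m\to\infty$ with

$$\operatorname{dist}(\Phi^m(y),V)\le C(\|y\|/r_0)^{N_m\lambda^m}\qquad(y\in B). \tag{3.3}$$

Call a quantity *negligible* if it is $O(\varepsilon_n^N)$ for every $N$, locally uniformly on $D'$. Then $\operatorname{dist}(\Phi^n,V)$ is negligible. So are $g\circ\Phi^n$ and its derivative, for each $g\in\mathfrak p$. Taking minors in the pullback of (3.1), we get

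$$J_{n+1}\ge|K\circ\Phi^n|\,J_n-\text{negligible} \tag{3.4}$$

at the points where $|K\circ\Phi^n|$ is at least a fixed power of $\varepsilon_n$.

**Lemma 3.1.** *There is $C$ such that, for every $g\notin\mathfrak p$, there is $c>0$ with*
$$\sup_{V\cap B(a,\rho)}|g|\ge c\rho^{Cw(g)}$$
*for all $a\in V$ near $0$ and all small $\rho$.*

*Proof.* Let $\sigma:V\to\mathbb C^l$ be a finite linear projection of degree $b$, and write
$$\chi_g(\zeta,T)=\prod_{\sigma(y)=\zeta}(T-g(y))=T^b+g_1(\zeta)T^{b-1}+\dots+g_b(\zeta).$$
The extensions of $\operatorname{ord}$ from $\mathbb C^l$ to $V$ are divisorial. Their values on $g$ are given by the Newton polygon of $\chi_g$, and the least one is $t=\min_j\operatorname{ord}(g_j)/j$. So (F2) gives $\operatorname{ord}g_b\le Ct$. The identity $\chi_g(\sigma,g)=0$ on $V$ gives $t\le w(g)$. By Cauchy's estimate, the supremum of $|g_b|$ on any small ball of radius $\rho'$ near $0$ is at least $c(\rho')^{Cw(g)}$.

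For every linear form $\varphi$ of norm one, $|\chi_\varphi(\zeta,\varphi(a))|\le C\|\zeta-\sigma(a)\|$. A suitable choice of $\varphi$ gives $\prod_{\sigma(y)=\zeta}\|y-a\|\le C\|\zeta-\sigma(a)\|$. Hence $\sigma(V\cap B(a,\rho))$ contains a ball of radius $c\rho^b$. Since $|g_b\circ\sigma|\le C_g|g|$ on $V$, the assertion follows. □

**Lemma 3.2.** *There is $\kappa\ge1$ with the following property for all small $\eta$ and all $\vartheta\le\eta^{2\kappa}$. Suppose that $B(x,\eta)\subset D'$, $J_n(x)\ge\eta$ and $|K(\Phi^n(x))|\ge\eta$. Suppose also that $y$ and all points of $\Phi^n(D')$ are within $\vartheta$ of $V$, and that $\|y-\Phi^n(x)\|\le\eta^{2\kappa}$. Then there is $x'$ with*
$$\|x'-x\|\le\eta^{-\kappa}\|y-\Phi^n(x)\|,\qquad \|\Phi^{n+1}(x')-\Phi(y)\|\le\eta^{-\kappa}\vartheta.$$

*Proof.* Consider a holomorphic map between spaces of equal dimension, bounded by a fixed constant on a ball of radius $\eta$, whose Jacobian at the center has modulus at least $\eta/2$. By Cauchy's estimates and the inverse function theorem, it has an $\eta^{-C}$-Lipschitz local inverse on a polydisc of radius $\eta^C$. Here and below, $C$ depends only on $d$.

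Apply this to $(f,s,u)$ at a point of $V$ nearest to $\Phi^n(x)$. In the resulting coordinates, $V$ is an $l$-dimensional analytic subset of the $l$-dimensional polydisc $\{u=0\}$, so it equals this polydisc. There $\Phi$ depends only on $f$. Consequently, if two points near the center of the chart are within $\vartheta$ of $V$ and have the same value of $f$, their images under $\Phi$ differ by at most $\eta^{-C-1}\vartheta$.

Now apply the inverse function theorem to $f\circ\Phi^n$ on a coordinate $k$-plane through $x$ that realizes $J_n(x)$. It gives $x'$ with $f(\Phi^n(x'))=f(y)$ and $\|x'-x\|\le\eta^{-C-1}\|y-\Phi^n(x)\|$. For large $\kappa$, both $y$ and $\Phi^n(x')$ lie near the center of the chart. □

We next specify the starting points to be used. Let $R$ be one of the maps $K,R_0,\dots,R_{n_*-1}$. For integers $m\ge0$ and $q\ge1$, put
$$\varphi_m=\lambda^{-m}\ln\|R\circ\Phi^m\|,\qquad \mathcal H_{m,q}=\Big\{G\text{ holomorphic on }B:\int_B|G|^2e^{-2q\varphi_m}<\infty\Big\}.$$
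Let $\mathfrak a_{m,q}\subset\mathcal O$ be the ideal generated by $\mathcal H_{m,q}$. Let $\mathcal F\subset\mathcal O$ be a countable set containing the components of all the maps $R$ and generators of all these ideals. For $x\in D'$ and $x_n=\Phi^n(x)$, define
$$\tau_n=-\lambda^{-n}\ln\Big(J_n(x)\prod_{i=n_0}^n|K(x_i)|\Big).$$

By (3.2), Lemma 2.3 and Fatou's lemma, almost every $x\in D'\cap\mathbb K^d$ has the following two properties.

(b1) The numbers $\tau_n$ are finite, and $\liminf\tau_n<\infty$.

(b2) For every $g\in\mathcal F$ and $N\in\mathbb N$, the functions $v_n=\max\{\lambda^{-n}\ln|g\circ\Phi^n|,-N\}$ satisfy $\sup_{B(x,n^{-3})}v_n-v_n(x)\to0$.

**Fix such an $x$.** For a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$, put
$$\omega(g)=\omega_{\mathcal U}(g)=\lim_{\mathcal U}\lambda^{-n}\ln(1/|g(x_n)|).$$
If $\lim_{\mathcal U}\tau_n<\infty$, this is a valuation with $\omega(\mathfrak m)\ge\delta$. "Most $n$" will mean all $n$ in some member of $\mathcal U$. For $t\ge1$ define

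$$\omega^{[t]}(g)=\min_\alpha\{\omega(\partial^\alpha g)+t|\alpha|\}=\lim_{\mathcal U}\lambda^{-n}\ln\Big(1\Big/\sup_{B(x_n,\varepsilon_n^t)}|g|\Big). \tag{3.5}$$

The second equality holds because, on small balls near $0$, a nonzero germ $g$ differs from its Taylor polynomial of degree $\operatorname{ord}g$ at the center by $o(\sup|g|)$. For the same reason, given finitely many germs, each such ball contains a point where all of them attain a fixed fraction of their suprema.

**Lemma 3.3.** *Let $t_0\ge1$. There is $t\ge t_0$ such that, whenever $\lim_{\mathcal U}\tau_n<t_0$,*

$$\omega(K\circ\Phi^m)<t\lambda^m\qquad(m\ge0). \tag{3.6}$$

*Moreover, for every $t_1$ there is $t_2$ such that, for all these $\mathcal U$,*

$$\omega^{[t_2]}(g\circ\Phi^m)\ge\min\{\omega(g\circ\Phi^m),\,t_1\lambda^m\}\qquad(g\in\mathcal F,\ m\ge0). \tag{3.7}$$

*Proof.* Write $\varepsilon=\varepsilon_n$. The case $m=0$ of (3.6) is clear, so let $m\ge1$. Take $\eta=\varepsilon^{t_0}$, and let $a\in V$ be nearest to $x_n$. By Lemma 3.2, for most $n$, every point of $\Phi(V\cap B(a,\eta^{2\kappa}/2))$ is at negligible distance from $\Phi^{n+1}(B(x,\eta))$. Lemma 3.1 then gives
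$$\sup_{B(x,\eta)}|K\circ\Phi^{n+m}|\ge c\,\eta^{2\kappa Cw(K)\lambda^m}-\text{negligible}.$$
By (b2), this proves (3.6).

For (3.7), we may assume that $t_1$ is an integer greater than $4t\kappa$. Put $\vartheta_i=\varepsilon^{(t_1\lambda+2t\kappa)\lambda^i}$. By (3.3), there is $L$ such that, for each $i\ge L$ and large $n$,
$$\operatorname{dist}(\Phi^i(y),V)\le\vartheta_i\qquad\text{whenever }\|y\|\le2\varepsilon^\delta.$$
Set $t_2=t_1\lambda^L$, and fix $m$ and $g$.

Choose $y\in B(x_n,\varepsilon^{t_2})$ at which $g\circ\Phi^m$ and the germs $K\circ\Phi^j$, $j\le m$, attain a fixed fraction of their suprema over this ball. Put $y_j=\Phi^j(y)$. By (3.6), $|K(y_j)|\ge\varepsilon^{t\lambda^j}$ for $j\le m$ and most $n$.

We claim that for each $i\le m$ there is $x'$ such that

$$\begin{gathered}\|x'-x\|=O(\varepsilon^{t_1/2}),\qquad \|\Phi^{n+i}(x')-y_i\|\le\varepsilon^{t_1\lambda^i},\\ \|\Phi^{n+j}(x')-y_j\|=O(\varepsilon^{t_1\lambda^j/2})\quad(0\le j<i).\end{gathered}\tag{3.8}$$

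For $i\le L$ we can take $x'=x$. Suppose that (3.8) holds for some $i$ with $L\le i<m$. The maps $\Phi^n$ and $J_n$ are uniformly Lipschitz near $x$. Hence $J_n(x')\ge\frac12\varepsilon^t$, and $|K(\Phi^{n+j}(x'))|\ge\frac12\varepsilon^{t\lambda^j}$ for $j\le i$. Since $\lambda\ge2$, estimate (3.4) gives $J_{n+i}(x')\ge c\varepsilon^{t\lambda^i}$.

Apply Lemma 3.2 at time $n+i$ to $x'$ and $y_i$, with $\eta=\varepsilon^{2t\lambda^i}$ and $\vartheta=\vartheta_i$. It moves $x'$ by at most $\varepsilon^{t_1\lambda^i/2}$ and leaves an error of at most $\varepsilon^{t_1\lambda^{i+1}}$ at time $n+i+1$. This is (3.8) for $i+1$, and the claim is proved.

For $i=m$ we get $|g(y_m)|\le|g(\Phi^{n+m}(x'))|+O(\varepsilon^{t_1\lambda^m})$. Now (3.7) follows from (b2) and (3.5). □

For one of the maps $R$, put
$$a_n=\lambda^{-n}\ln(1/\|R(x_n)\|),\qquad \alpha_m=\alpha_m^{\mathcal U}=\lim_{\mathcal U}a_{n+m}.$$
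Suppose that $\lim_{\mathcal U}\tau_n<t_0$. Since $\|R_j\|\ge c|K\circ\Phi|$ near $0$, estimate (3.6) gives $0\le\alpha_m\le\lambda t$ for every choice of $R$. From now on, $t_2$ denotes the constant that Lemma 3.3 provides for $t_1=\lambda t$.

**Lemma 3.4.** *If $\lim_{\mathcal U}\tau_n<t_0$, then*

$$q\alpha_m-dt_2\le\omega(\mathfrak a_{m,q})\le q\alpha_m\qquad(m\ge0,\ q\ge1). \tag{3.9}$$

*Moreover, for each $\eta>0$, most $n$ satisfy*

$$a_{n+m}\ge\alpha_m-\eta\qquad\text{simultaneously for all }m\ge0. \tag{3.10}$$

*Proof.* For $G\in\mathcal H_{m,q}$, the mean value inequality gives
$$|G(x_n)|\le C\varepsilon_n^{-dt_2}\sup_{B(x_n,\varepsilon_n^{t_2})}e^{q\varphi_m}.$$
Together with (3.7), this is the left inequality in (3.9).

For real $\sigma$, let $E_\sigma$ be the space of square integrable holomorphic functions $G$ on $B$ with $\omega(G)>\sigma$. It contains all square integrable holomorphic functions that vanish to a sufficiently high order at $0$, and these have finite codimension. Using the Schwarz lemma on them and an orthonormal basis of their complement in $E_\sigma$, we see that most $n$ satisfy
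$$|G(x_n)|\le\|G\|_{L^2}\,\varepsilon_n^\sigma\qquad\text{for all }G\in E_\sigma.$$

If $\omega(\mathfrak a_{m,q})>\sigma$, then $\mathcal H_{m,q}\subset E_\sigma$. Apply (F5) to $q\varphi_m\le0$ at $x_n$. For the indices $n$ just described, which depend on $\sigma$ but not on $m$, we obtain
$$qa_{n+m}\ge\sigma-\lambda^{-n}\ln C_0.$$
This proves the right inequality in (3.9).

Finally take $\sigma=\lceil q\alpha_m-dt_2\rceil-1$. For fixed $q$, only finitely many values of $\sigma$ occur. Choosing $q>(dt_2+2)/\eta$ gives (3.10). □

**Lemma 3.5.** *The sequence $\{\tau_n\}$ is bounded.*

*Proof.* The $\tau_n$ are nonnegative for large $n$. By (b1), we can choose $T>4\liminf\tau_n+4$, and the set $I=\{n:\tau_n\le T\}$ is infinite. Take $R=K$ and $t_0=T+1$. For every $\mathcal U$ containing $I$, estimates (3.4) and (3.6) give

$$\lim_{\mathcal U}\tau_{n+m}\le\lambda^{-m}T+2\sum_{i=0}^m\lambda^{i-m}\alpha_i<\infty. \tag{3.11}$$

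So it suffices to show that $I$ has bounded gaps.

Otherwise, some $\mathcal U$ containing $I$ has $\lim_{\mathcal U}\tau_{n+m}\ge T$ for all $m\ge1$. The sum in (3.11) is then at least $T/4$. By (3.10), for some large $n$ we have $a_{n+i}\ge\alpha_i-\frac12$ for all $i$. Hence
$$\tau_{n+m}\ge\sum_{i=0}^m\lambda^{i-m}a_{n+i}\ge T/4-1\qquad(m\ge1),$$
contrary to the choice of $T$. □

We can now prove the main result. It is stated for the original map.

**Theorem 3.1.** *Suppose that conditions (A) hold, and let $\lambda$ be given by (2.1). Then, for almost every $x_0\in D$ with respect to Lebesgue measure on $\mathbb K^d$, there is an almost periodic sequence $\{h_n\}$ with $\inf h_n>0$ such that*
$$\ln(1/e_n)=\lambda^n(h_n+o(1)).$$

*Proof.* We continue with the notation above and show that $\{a_n\}$ is asymptotically almost periodic for each $R$. By Lemma 3.5, one value of $t_0$ serves for all $\mathcal U$. The nonprincipal ultrafilters form a compact space, on which the shift $\mathcal U\mapsto\mathcal U+1$ is a homeomorphism. Each map $\mathcal U\mapsto\omega_{\mathcal U}(g)$ is continuous.

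*Step 1. Given $\mathcal U$ and $\sigma>0$, all $\mathcal U'$ near $\mathcal U$ satisfy*

$$\omega_{\mathcal U'}(g)\le\omega_{\mathcal U}(g)+1\qquad\text{for all }g\in\mathcal F\text{ with }\omega_{\mathcal U}(g)\le\sigma. \tag{3.12}$$

Let $t_3$ be the constant that Lemma 3.3 provides for $t_1=\sigma+2$. Choose $N$ with $N\delta^2>\sigma+2$. Let $\mathcal E$ be the space of polynomials of degree less than $N$, and let $r=\dim\mathcal E$. Choose $m$ with $\lambda^m>t_3r+1$.

We go back $m$ steps. Put $\mu=\omega_{\mathcal U-m}$ and $\mu'=\omega_{\mathcal U'-m}$, so that $\mu(g\circ\Phi^m)=\lambda^m\omega_{\mathcal U}(g)$, and likewise for $\mu'$. The space $\mathcal E\circ\Phi^m$ has dimension at most $r$, whatever $m$ is. For $\mathcal U'$ near $\mathcal U$, Lemma 2.4 applies to this space.

Let $g$ be as in (3.12), and write $g=g_0+g_1$ with $g_0\in\mathcal E$ and $g_1\in\mathfrak m^N$. Then $\omega_{\mathcal U}(g_0)=\omega_{\mathcal U}(g)$. Lemma 2.4 gives
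$$\mu'^{[t_3]}(g_0\circ\Phi^m)\le\lambda^m\omega_{\mathcal U}(g)+1+t_3r<\lambda^m(\omega_{\mathcal U}(g)+1).$$
On the other hand, $\mu'^{[t_3]}(g_1\circ\Phi^m)\ge N\delta c_m>(\sigma+2)\lambda^m$. So the displayed bound also holds with $g$ in place of $g_0$. Its right side is below $(\sigma+2)\lambda^m$, and (3.7) for $\mu'$ now gives (3.12).

*Step 2. The map $\mathcal U\mapsto\alpha^{\mathcal U}\in\ell^\infty(\mathbb N)$ is continuous.*

Fix $\mathcal U$ and $\eta>0$. The indices satisfying (3.10) form a member of $\mathcal U$. Every $\mathcal U'$ containing this set has $\alpha^{\mathcal U'}\ge\alpha^{\mathcal U}-\eta$.

For the opposite bound, choose $q>(dt_2+1)/\eta$ and apply Step 1 with $\sigma=q\lambda t$. By (3.9), each ideal $\mathfrak a_{m,q}$ contains some $g\in\mathcal F$ with $\omega_{\mathcal U}(g)\le q\alpha_m^{\mathcal U}\le\sigma$. Hence, for $\mathcal U'$ near $\mathcal U$ and all $m$,
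$$q\alpha_m^{\mathcal U'}-dt_2\le\omega_{\mathcal U'}(g)\le q\alpha_m^{\mathcal U}+1.$$
Thus $\alpha^{\mathcal U'}\le\alpha^{\mathcal U}+\eta$.

*Step 3. Conclusion.*

By Step 2, the set $\mathcal A$ of all the sequences $\alpha^{\mathcal U}$ is compact in $\ell^\infty(\mathbb N)$. The shift maps $\mathcal A$ onto itself and does not increase distances, so it is an isometry of $\mathcal A$. Therefore each $\alpha\in\mathcal A$ extends to an almost periodic sequence on $\mathbb Z$.

Fix $\alpha\in\mathcal A$. By (3.10), there are $n_i\to\infty$ with $a_{n_i+m}\ge\alpha_m-1/i$ for all $m\ge0$. Let $h$ be a uniform limit of a subsequence of the translates $\{\alpha_{n-n_i}\}_n$. Then $\liminf(a_n-h_n)\ge0$.

Consequently, for every $\mathcal U$ we have $\alpha^{\mathcal U}\ge h^{\mathcal U}$, where $h^{\mathcal U}_m=\lim_{\mathcal U}h_{n+m}$. The sequence $h^{\mathcal U}$ has the same mean value as $\alpha$. Since $\alpha$ was arbitrary, all members of $\mathcal A$ have the same mean. So $\alpha^{\mathcal U}-h^{\mathcal U}$ is nonnegative, almost periodic and of mean zero, and hence vanishes. This holds for every $\mathcal U$, so $a_n-h_n\to0$.

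Apply this to $R_0,\dots,R_{n_*-1}$. We obtain (1.5) for the original map on each residue class modulo $n_*$. Interlacing finitely many almost periodic sequences gives an almost periodic sequence. It is bounded away from zero because $\|x_n\|\le\varepsilon_n^\delta$. Finally, countably many sets $D'$ cover $D$. □

We return to the original map. Let $p=\operatorname{ord}\Phi$, which is the order obtained by Taylor expansion. Let $P$ be the homogeneous part of $\Phi$ of degree $p$, and $P^d$ its $d$-th iterate.

**Theorem 3.2.** *Suppose that conditions (A) hold.*

*(i) For almost every $x_0\in D$, there is a positive almost periodic sequence $\{\gamma_n\}$ with geometric mean $\lambda$ such that*
$$\xi_n=\gamma_n+o(1),\qquad \hat\xi_n=\gamma_n+o(1).$$

*(ii) For these $x_0$, either $\xi_n\to\lambda$, or there are $\eta>0$ and $L$ such that any $L$ consecutive large indices include one with $\xi_n>\lambda+\eta$ and one with $\xi_n<\lambda-\eta$.*

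*(iii) If $P^d\not\equiv0$, then $\lambda=p$ and $\xi_n\to p$ for almost every $x_0\in D$. If $P^d\equiv0$, then $\lambda>p$, and $\xi_n\to p$ for no $x_0\in D$.*

*Proof.* Put $g_n=h_n-h_{n-1}/\lambda$. By Theorem 3.1, $\ln(e_{n-1}/e_n)=\lambda^n(g_n+o(1))$. Since $e_n\le Ce_{n-1}^2$, we have

$$\ln(e_{n-1}/e_n)\ge\tfrac12\ln(1/e_n)-C. \tag{3.13}$$

So the almost periodic sequence $\{g_n\}$ is bounded away from zero. Take $\gamma_n=\lambda g_{n+1}/g_n$. Its products telescope, so its geometric mean is $\lambda$. Also $\hat e_n/e_n\to1$. This proves (i).

The sequence $\ln(\gamma_n/\lambda)$ is almost periodic with mean zero. If it does not vanish, it takes both signs, and each of its values recurs approximately with bounded gaps. This proves (ii).

The Zariski closures of the sets $P^n(\mathbb C^d)$ are irreducible and decrease strictly until they stabilize. Thus $P^d\not\equiv0$ implies $P^n\not\equiv0$ for all $n$, so that $c_n=p^n$ and $\lambda=p$. The estimate $e_{n+1}\le Ce_n^p$ then gives $\liminf(h_{n+1}-h_n)\ge0$. An almost periodic sequence with this property is constant, and so $\gamma_n=p$.

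If $P^d\equiv0$, then $c_d>p^d$ and $\lambda>p$. For every nonterminating orbit, (3.13) and $c_n\ge\delta\lambda^n$ give $\ln(e_{n-1}/e_n)\ge c\lambda^n$ for large $n$. This excludes $\xi_n\to p$. □

**Remark 3.1.**

1. Let $F$ be analytic and $F'(x^*)$ invertible. Then Newton's method and algorithms (1.2) and (1.3) satisfy (a1) and (a2) on a small ball about $x^*$. Condition (a3) fails only if a fixed number of steps always gives the exact solution.
2. Suppose that two algorithms satisfy (A) at the same solution, with numbers $\lambda_1$ and $\lambda_2$. For almost every common starting point, the ratio of their numbers of correct digits after $n$ steps is $(\lambda_1/\lambda_2)^n$ times an asymptotically almost periodic factor. This factor is bounded away from $0$ and $\infty$.
3. The sequence $\{h_n\}$ can be nonconstant, as the examples show. We do not know whether it is always periodic.

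## 4. NUMERICAL EXAMPLES

All values in this section are obtained analytically.

**Example 4.1.** For system (1.4), put $a=u_1^3/u_2$ and $b=u_2^2/u_1$. Newton's map is
$$\Phi(u)=\frac{1}{1-6ab}\Big(u_2^2(1-4a),\ 2u_1^3\big(1-\tfrac32b\big)\Big).$$
It replaces $(a,b)$ by $(b^3/2,\,4a^2)$, up to factors near one. So the region where $u_1u_2\ne0$ and $a,b$ are small is invariant. There the numbers $U_i=\ln(1/|u_i|)$ are transformed by $(U_1,U_2)\mapsto(2U_2,3U_1)+O(1)$.

Start with $u_2$ small and $|u_1|$ close to $|u_2|^{3/2}$. Then $\ln(1/e_{2n})\sim A\,6^n$ and $\ln(1/e_{2n+1})\sim2A\,6^n$ for some $A>0$. Hence $\lambda=\sqrt6$, $\xi_{2n}\to3/2$ and $\xi_{2n+1}\to4$.

**Example 4.2.** Let $F(u)=u+G(u)$ on $\mathbb R^4$, where
$$G(u)=(u_2^4u_3,\ u_1^4u_4,\ u_2^4,\ u_1^5),$$
and let $m_i\in\{4,5\}$ be the degree of $G_i$.

For algorithm (1.2), the second substep gives $z_i=k_iG_i+O(\|u\|^7)$, where $k_i=1/9$ if $m_i=4$ and $k_i=8/27$ if $m_i=5$. The third substep gives $\Phi=\frac12(3G'(u/3)-G'(u))z+O(\|u\|^{10})$. Up to this remainder, and with nonzero constants,
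$$\begin{aligned}\Phi_1&=A_1u_2^8+A_1'u_1^4u_2^3u_3u_4,&\qquad \Phi_3&=A_3u_1^4u_2^3u_4,\\ \Phi_2&=A_2u_1^9+A_2'u_1^3u_2^4u_3u_4,& \Phi_4&=A_4u_1^4u_2^4u_3.\end{aligned}$$

The exponent matrix $M$ of the unprimed monomials has eigenvalues $\pm6\sqrt2$ and $\pm1$. Eigenvectors for $\pm6\sqrt2$ are
$$W_+\approx(1,\ 1.061,\ 0.974,\ 1.086),\qquad W_-\approx(1,\ -1.061,\ -0.101,\ 0.041).$$
With the weights $W_+$, the unprimed monomials of $\Phi_1,\dots,\Phi_4$ have weights $8.49$, $9$, $8.27$ and $9.22$. The primed ones have weights $9.24$ and $9.30$, and the remainder has weight at least $9.74$.

So $U=(\ln(1/|u_i|))_i$ is transformed by $U\mapsto MU+O(1)$ whenever it is large and lies in a narrow cone about $W_+$. The powers of $M/(6\sqrt2)$ are bounded. Hence orbits that start far out in a narrower cone stay in the first one, and
$$U^{(n)}=(6\sqrt2)^n\big(C_+W_++(-1)^nC_-W_-+o(1)\big).$$
Here $C_\pm$ differ by $O(1)$ from the corresponding coordinates of $U^{(0)}$. Thus $C_-\ne0$ for an open set of starting points. For these, $\{h_n\}$ and $\{\gamma_n\}$ have least period two.

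For algorithm (1.3), we find $z_i=(m_i/2-1)G_i+O(\|u\|^7)$ and $\Phi=-\frac12G'(u)^2z+O(\|u\|^{13})$. Hence $p=12$. The components $P_1,P_2,P_4$ are nonzero multiples of $u_1^4u_2^7u_4$, $u_1^3u_2^8u_4$ and $u_1^4u_2^8$. So no iterate of $P$ vanishes identically, and Theorem 3.2(iii) applies.

| Algorithm | $p$ | $\lambda$ | Behavior of the COC |
|---|---|---|---|
| (1.2) | 8 | $6\sqrt2\approx8.485$ | no limit for an open set of starting points |
| (1.3) | 12 | 12 | tends to 12 for almost every starting point near $0$ |

TABLE 1. Orders for Example 4.2

**Example 4.3.** Finite dimension is needed. Take any sequence with $M_0=1$ and $M_{n+1}/M_n\in\{3,4\}$. On the open unit ball of $\ell^\infty$, define the quadratic map
$$\Phi(u)_0=0,\qquad \Phi(u)_{i+1}=e^{2M_i-M_{i+1}}u_i^2.$$
Then
$$\ln\big(1/|\Phi^n(u)_{i+n}|\big)=M_{i+n}-2^nM_i+2^n\ln(1/|u_i|).$$
Hence $\ln(1/e_n)\sim M_n$ whenever $u_0\ne0$. If the ratios $M_{n+1}/M_n$ have arbitrarily long runs of both values, then $\xi_n$ has arbitrarily long runs near $3$ and near $4$. It is therefore not asymptotically almost periodic.

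## 5. CONCLUSIONS

For nonterminating analytic algorithms of order at least two in finite dimension, and for almost every starting point in a connected region of convergence, the logarithm of the error has the asymptotic form (1.5). The COC and the ACOC can oscillate, but only in an asymptotically almost periodic way, and their geometric mean is the number $\lambda$ determined by the iteration map. This mean is therefore a reliable basis for comparing the orders of two algorithms on a given system, whereas a single value of the COC need not be. Two questions remain open: whether the oscillation is always periodic, and what holds for iteration maps that are only finitely differentiable.
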